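# Optimal Schatten-q and Ky-Fan-k Norm Rates with Sample Size Linear in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix LASSO and the matrix Dantzig Selector for estimating an $m\times m$ matrix of rank $r$ from $n$ noisy measurements with independent sub-Gaussian entries. Xia [16] showed that both attain the optimal spectral norm rate, up to a logarithm, when $n\ge Cm[r^2\vee r\log m\log n]$, and asked whether $r^2$ is needed. We prove that $n\ge Cmr$ suffices for the LASSO. For the Dantzig Selector, $n\ge Cmr$ suffices under Gaussian measurements and $n\ge Cmr^{3/2}$ suffices in general. The resulting bounds match the minimax rates in all Schatten-q and Ky-Fan-k norms up to constants. Nothing is assumed about the nonzero singular values or the singular vectors of the matrix.

## I. Introduction and an overview of main results

Let $A_0\in\mathbb R^{m\times m}$ be a fixed matrix of rank at most $r$, where $1\le r\le m$. In the trace regression model we observe
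$$Y_i=\langle A_0,X_i\rangle+\xi_i,\qquad i=1,\dots,n,$$
with $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

*Sub-Gaussian design.* The matrices $X_i$ are i.i.d. Their entries are independent, with mean zero, variance one and $\psi_2$-norm at most $K$. Gaussian and Rademacher matrices are examples. The noises are i.i.d., centered and independent of the design, and $\|\xi_i\|_{\psi_2}\le K\sigma_\xi$.

We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, $\|A\|_q$ for the Schatten-q norm, and $\|A\|_{F_k}=\sum_{j\le k}\sigma_j(A)$ for the Ky-Fan-k norm. The matrix $A_{\max(k)}$ is a best rank $k$ approximation of $A$, and $A_{-\max(k)}=A-A_{\max(k)}$. The two estimators are
$$\hat A^L_\lambda\in\arg\min_A\ \frac1{2n}\sum_i(Y_i-\langle A,X_i\rangle)^2+\lambda\|A\|_1,$$
$$\hat A^d_\lambda\in\arg\min\Big\{\|A\|_1:\ \Big\|\frac1n\sum_i(Y_i-\langle A,X_i\rangle)X_i\Big\|_\infty\le\lambda\Big\}.$$
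The tuning parameters of [16] correspond to $2n\lambda$ and $n\lambda$, respectively.

Candès and Plan [5] obtained the optimal Frobenius rate for $n\gtrsim mr$. Adapting a coherence argument of Lounici [11], Xia [16] bounded the spectral error of both estimators by $C\sigma_\xi\sqrt{m\log m/n}$. That bound holds with probability $1-4/m$ when $n\ge Cm[r^2\vee r\log m\log n]$, although the simulations in [16] suggest that $n\gtrsim mr$ is enough. Carpentier and Kim [6] removed the logarithms for an iterative hard thresholding estimator, still with $n\gtrsim mr^2$.

The quadratic dependence has been avoided for other procedures. Stöger and Zhu [13] did so for factorized gradient descent, with Gaussian measurements and a sample size that depends on the condition number. One can also correct a pilot estimator on fresh data, as in [17]. Chen, Li, Tian and Zhu [7] use sample splitting in the analogous sup-norm problem for sparse vectors. They also show that quadratically many samples are necessary there if the signal and noise may depend on the design. For symmetric Gaussian measurements, Agterberg and Vidal [1] relate the LASSO to soft thresholding in an asymptotic regime. To our knowledge, the question of [16] has remained open.

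**Theorem I.1.** *There are constants $C_1,C_2$ depending only on $K$, and an absolute constant $c_*>0$, such that the following holds. Let $n\ge C_1mr$, $\lambda>0$ and $\lambda\ge C_1\sigma_\xi\sqrt{m/n}$. With probability at least $1-m^{-1}e^{-m^{c_*}}$, the LASSO solution is unique and*
$$\operatorname{rank}(\hat A^L_\lambda)\le r,\qquad \|\hat A^L_\lambda-A_0\|_\infty\le\tfrac32\lambda .$$
*On the same event, every solution of the Dantzig Selector satisfies*
$$\|\hat A^d_\lambda-A_0\|_\infty\le C_2\Big(1+\frac{mr^{3/2}}n\Big)\lambda,\qquad \|\hat A^d_\lambda-A_0\|_1\le C_2r\lambda .$$

**Theorem I.2.** *If the entries of the $X_i$ are standard Gaussian, Theorem I.1 holds without the factor $1+mr^{3/2}/n$.*

The inequalities $\|H\|_q\le\|H\|_1^{1/q}\|H\|_\infty^{1-1/q}$ and $\|H\|_{F_k}\le k\|H\|_\infty\wedge\|H\|_1$ then give the other norms.

**Theorem I.3.** *Let $\sigma_\xi>0$, $\lambda=C_1\sigma_\xi\sqrt{m/n}$ and $n\ge C_1mr$. With the same probability, $\hat A=\hat A^L_\lambda$ satisfies, for all $1\le q\le\infty$ and $1\le k\le m$,*
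$$\|\hat A-A_0\|_q\le C\sigma_\xi r^{1/q}\sqrt{m/n},\qquad \|\hat A-A_0\|_{F_k}\le C\sigma_\xi(k\wedge r)\sqrt{m/n},$$
*where $C$ depends only on $K$. The same is true of $\hat A^d_\lambda$ if the design is Gaussian or $n\ge C_1mr^{3/2}$.*

Two cases are left open. For the Dantzig Selector with non-Gaussian entries, we do not know whether $r^{3/2}$ can be lowered to $r$. Also, the argument of [16] allows isotropic sub-Gaussian matrices with dependent entries. For those, our argument removes the logarithms but still needs $n\gtrsim mr^2$.

Theorem I.1 is proved by integrating by parts in single entries of the design, against a smoothed spectral norm. Differentiating a penalized estimator in a Gaussian design is a technique of Bellec and Zhang [3]. We combine it with the zero-bias identity [10] and leave-one-out residuals [9]. Theorem I.2 rests on a Kac–Rice computation for the primal-dual pair. Asgari, Montanari and Saeed [2] used the Kac–Rice formula for empirical risk minimization. Here the problem has a saddle point, and we need a comparison that loses only a polynomial factor.

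Section II collects the tools and Section III gives the deterministic arguments. Sections IV and V prove Theorems I.1 and I.2, and Section VI discusses optimality. Two computations are deferred to the appendices.

## II. Definitions and Preliminaries

*Conventions.* Dividing $A_0$ and $\xi$ by $\lambda$, we take $\lambda=1$ and drop the subscript. Put $\nu=\sqrt{m/n}$. By taking $C_1$ large we may assume
$$(\sqrt r+\sigma_\xi)\,\nu\le\delta,$$
where $\delta=\delta(K)$ is a sufficiently small constant. The constants $C,c$ depend only on $K$, and never on $\delta$. Euclidean norms of vectors are written $|\cdot|$. Define
$$\Sigma H=\frac1n\sum_i\langle X_i,H\rangle X_i,\qquad E=\Sigma-I,\qquad W=\frac1n\sum_i\xi_iX_i .$$
The index $a$ runs over the $m^2$ positions of a matrix, and $e_a$ is the corresponding matrix unit. Recall that $S\in\partial\|A\|_1$ means $\|S\|_\infty\le1$ and $\langle S,A\rangle=\|A\|_1$. Each singular pair of $A$ with nonzero singular value is then a singular pair of $S$ with singular value one.

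*Two norms.* Let $\|H\|_{(r)}=\|H_{\max(r)}\|_2$, and let $\|\cdot\|_{[r]}$ be its dual norm. Duality and a splitting of the singular values into blocks of length $r$ give
$$\|H\|_\infty\le\|H\|_{(r)}\le\|H\|_2\le\|H\|_{[r]}\le\|H\|_2+r^{-1/2}\|H\|_1,$$
$$\|H\|_{(r)}\le\sqrt r\|H\|_\infty,\qquad \|H\|_1\le\sqrt r\|H\|_{[r]} .$$
If $\operatorname{rank}H\le kr$ for an integer $k$, then $\|H\|_{[r]}\le k\|H\|_{(r)}$.

*Nets.* If $\|u^THv\|_{\psi_2}\le b$ for all unit vectors $u,v$, the usual net argument [15] gives
$$\mathbb P\big(\|H\|_\infty>Cb(\sqrt m+t)\big)\le e^{-t^2}.\tag{II.1}$$

*Zero-bias identity* [10]. For a centered variable $x$ of variance one, there is a variable $x^*$ with $\mathbb E\,xg(x)=\mathbb E\,g'(x^*)$ for every Lipschitz $g$. In particular, $\mathbb P(|x^*|>t)\le\mathbb E\,x^2\mathbf 1\{|x|>t\}$.

*Thresholding.* An odd function $f$ acts on a matrix through its singular values. Equivalently, $f(H)$ is the upper right block of $f(\mathcal D H)$, where $\mathcal DH=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}$.

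Let $\eta_0(x)=\operatorname{sign}(x)(|x|-1)_+$. Fix an even smooth density $\phi$ supported in $[-\frac18,\frac18]$. For $0<w\le1$, let $\eta_w$ be the convolution of $\eta_0$ with $\phi_w=w^{-1}\phi(\cdot/w)$. Fix a smooth, odd, compactly supported $\chi$ with $|\chi|\le\frac34$ and $\chi(x)=x$ on $[-\frac12,\frac12]$. Set
$$\Theta_w(N)=\eta_w(A_0+\chi(N))-A_0 .$$

**Lemma 1.** *For $0\le w\le1$, the matrix $A_0+\Theta_w(N)$ has rank at most $r$, and*
$$\|\Theta_w(N)\|_\infty\le2,\qquad \|\Theta_w(N)-\Theta_0(N)\|_{[r]}\le w\sqrt r,$$
$$\|\Theta_w(N)-\Theta_w(N')\|_{[r]}\le C\|N-N'\|_{(r)} .$$
*For $w>0$ the map is smooth. The range of $D\Theta_w(N)$ has dimension at most $2mr$ and consists of matrices of rank at most $2r$. Moreover,*
$$\|(D\Theta_w(N)-D\Theta_w(N'))H\|_{[r]}\le Cw^{-1}\|N-N'\|_{(r)}\|H\|_{(r)} .$$

*Proof.* The matrix $Y=A_0+\chi(N)$ has $\sigma_{r+1}(Y)\le\frac34$, while $\eta_w$ vanishes on $[-\frac78,\frac78]$. Also $|\eta_w(x)-x|\le1$ and $|\eta_w-\eta_0|\le w$. This proves the rank bound and the first two inequalities.

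Let $w>0$. By Duhamel's formula, the first two derivatives of $Y\mapsto e^{it\mathcal DY}$ are bounded in $\|\cdot\|_{(r)}$ by $C|t|$ and $Ct^2$. Fourier inversion bounds the first two derivatives of $\chi$ by $C$ in this norm. It also bounds $D^2\eta_w$ by $C/w$, because the Fourier transform of $\eta_w''=\phi_w(\cdot-1)-\phi_w(\cdot+1)$ has $L_1$-norm at most $C/w$.

In an eigenbasis of $\mathcal DY$, the derivative of $\eta_w$ multiplies entries by divided differences of $\eta_w$ [4]. These lie in $[0,1]$ and vanish when both eigenvalues are in $[-\frac34,\frac34]$. Let $P,Q$ project onto the first $r$ left and right singular vectors of $Y$, and let $\Pi H=H-P^\perp HQ^\perp$. Then $D\eta_w(Y)=\Pi\, D\eta_w(Y)\,\Pi$ is a Frobenius contraction, and $\|\Pi H\|_2\le2\|H\|_{(r)}$.

The remaining claims follow from the chain rule and the equivalence of the two norms on matrices of rank at most $4r$. The Lipschitz bound for $w=0$ follows by taking a limit. ∎

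*A smoothed spectral norm.* Let $L=m^{c_0}$, where $c_0>0$ is a small absolute constant fixed in Appendix A. Let $h=1/(50\sqrt m)$, and let $\mathsf G$ be a standard Gaussian matrix. Define
$$\psi(N)=\operatorname{tr}e^{L\mathcal DN},\qquad \Psi(N)=\mathbb E\,\psi(N+h\mathsf G),$$
$$\Phi=\frac1L\log(e^{L/4}+\Psi),\qquad \omega=\frac{\Psi}{e^{L/4}+\Psi}.$$

**Lemma 2.** *For large $m$, the function $\Phi$ is convex and has the following properties.*

1. *$\|\nabla\Phi\|_1\le\omega$, and $\log\omega$ is $L$-Lipschitz in $\|\cdot\|_\infty$. For $1\le k\le4$, we have $|D^k\Phi[H_1,\dots,H_k]|\le C\omega L^{k-1}\prod_j\|H_j\|_\infty$.*
2. *If a linear map $T$ satisfies $\|TH\|_\infty\le\|H\|_2$, then $|\sum_aD^2\Phi[e_a,Te_a]|\le Cm\omega$.*
3. *$\langle N,\nabla\Phi(N)\rangle-\omega/16\ge\frac1{16}\mathbf 1\{\|N\|_\infty\ge\frac14\}-e^{-L/8}$.*

*Proof.* The function $\psi$ is log-convex, and sums and averages preserve log-convexity. So $\Phi$ and $\varphi=L^{-1}\log\Psi$ are convex. Duhamel's formula and Hölder's inequality give $|D^k\psi[H_1,\dots,H_k]|\le L^k\psi\prod_j\|H_j\|_\infty$. The same bound holds for $\Psi$, and part 1 follows.

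Gaussian integration by parts gives
$$\Big|\sum_aD^2\Psi[e_a,Te_a]\Big|=\frac1h\big|\mathbb E\langle\nabla\psi(N+h\mathsf G),T\mathsf G\rangle\big|\le\frac Lh\big(\mathbb E\psi^2\big)^{1/2}\big(\mathbb E\|T\mathsf G\|_\infty^2\big)^{1/2}.$$
The last factor is at most $C\sqrt m$ by (II.1). Since $\log\psi(N+h\mathsf G)$ is $Lh$-Lipschitz in $\mathsf G$ and $Lh\le1$, Gaussian concentration gives $\mathbb E\psi^2\le C\Psi^2$. Part 2 now follows from
$$D^2\Phi=\frac{\omega}{L\Psi}D^2\Psi-L\,\nabla\Phi\otimes\nabla\Phi .$$

Jensen's inequality gives $\varphi(N)\ge\|N\|_\infty$. Gaussian concentration gives $\varphi(0)\le L^{-1}\log(2m)+2h\sqrt m+Lh^2/2\le\frac1{16}$. As $\nabla\Phi=\omega\nabla\varphi$, convexity shows that the left side of part 3 is at least $\omega(\varphi-\frac18)$. Finally, $\omega\ge\frac12$ when $\varphi\ge\frac14$, and $\omega\le e^{-L/8}$ when $\varphi\le\frac18$. ∎

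## III. Spectral norm rate under general settings

The arguments of this section are deterministic. The constant $C_0=C_0(K)$ below is supplied by Lemma 4.

**Assumption 1.** We have $\|W\|_\infty\le C_0\delta$, $|\xi|\le C_0\sigma_\xi\sqrt n$, and
$$\|EH\|_{(r)}\le C_0\nu\sqrt r\,\|H\|_{[r]}\quad\text{for all }H.\tag{III.1}$$

Suppose (III.1) holds, even with a larger constant. By Lemma 1, the map $N\mapsto W-E\Theta_w(N)$ is a $\frac12$-contraction in $\|\cdot\|_{(r)}$. Call its fixed point $N_w$. If $(\tilde E,\tilde W)$ is a second such pair and $\Delta=\Theta_w(N_w)$, the contraction property gives
$$\|\tilde N_w-N_w\|_{(r)}\le2\|(\tilde W-\tilde E\Delta)-(W-E\Delta)\|_{(r)} .\tag{III.2}$$
In the same way,
$$\|N_w-N_0\|_{(r)}\le C\delta w\sqrt r .\tag{III.3}$$

The next lemma locates all solutions of the Dantzig Selector from an approximate primal-dual pair.

**Lemma 3.** *Let Assumption 1 hold. Let $S\in\partial\|A\|_1$ and $G\in\partial\|Z\|_1$, and suppose that*
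$$\|A-A_0\|_1\le Cr,\quad \operatorname{rank}Z\le Cr,\quad \|S-Z\|_\infty\le C\delta,\quad \|G-W+\Sigma(A-A_0)\|_2\le\frac1{2r}.$$
*Put $b=\|\Sigma Z-S\|_{(r)}$. Then every $\hat A^d$ satisfies*
$$\|\hat A^d-A\|_\infty\le C(1+\nu\sqrt r\,b),\qquad \|\hat A^d-A\|_1\le Cr .$$

*Proof.* Write $H=\hat A^d-A$, $x=\|H\|_{[r]}$, $\hat G=W-\Sigma(\hat A^d-A_0)$ and $D=G-\hat G$. Then $\|D\|_\infty\le2$ and $\|D-\Sigma H\|_2\le1/(2r)$, so $\|D\|_{(r)}\le2x+1$. The hypotheses also give $\|Z\|_\infty\le2$ and $b\le C\delta\sqrt r$. Consider
$$\gamma=\big(\|\hat A^d\|_1-\langle S,\hat A^d\rangle\big)+\langle D,Z\rangle,$$
a sum of two nonnegative terms. The matrix $A+(A_0-A)/r$ is feasible, so $\|\hat A^d\|_1\le\|A\|_1+C$. Hence
$$\gamma\le C+\langle\Sigma Z-S,H\rangle\le C+bx .\tag{III.4}$$

Let $P,Q$ project onto the left and right singular vectors of $S$ with singular values at least $\frac12$. Their rank is at most $\operatorname{rank}Z$, and $A=PAQ$. For every $\Lambda=P^\perp\Lambda Q^\perp$ with $\|\Lambda\|_\infty\le\frac12$, we have $\|S+\Lambda\|_\infty\le1$. Therefore $\|P^\perp HQ^\perp\|_1\le2\gamma$, and so $x\le C\|H\|_2+2\gamma/\sqrt r$. With (III.4), this yields $x\le C(\|H\|_2+1)$.

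Let $Z=\sum_jz_ju_jv_j^T$ be a singular value decomposition with $z_j>0$. Then
$$\|Z^TD\|_2^2=\sum_jz_j^2|v_j-\hat G^Tu_j|^2\le2\sum_jz_j^2(1-u_j^T\hat Gv_j)\le4\gamma .$$
It follows that
$$\|PD\|_2\le2\|QS^TD\|_2\le4\sqrt\gamma+C\delta(x+1).$$
The same bound holds for $\|DQ\|_2$. Splitting $H=PH+P^\perp HQ+P^\perp HQ^\perp$, we get
$$\|H\|_2^2\le\langle H,D\rangle+x+C\delta x^2\le4\gamma+Cx(\sqrt\gamma+1)+C\delta x^2 .$$
Thus $x^2\le C(1+\gamma)$, and (III.4) gives $x\le C(1+b)$. Finally, $\|H\|_1\le\sqrt r\,x$ and $\|H\|_\infty\le\|\Sigma H\|_\infty+\|EH\|_\infty\le3+C\nu\sqrt r\,x$. ∎

**Theorem III.1.** *If Assumption 1 holds and $\|N_0\|_\infty\le\frac12$, then all conclusions of Theorem I.1 hold.*

*Proof.* Here $\chi(N_0)=N_0$. The matrix $A=\eta_0(A_0+N_0)$ has rank at most $r$, and $\|A-A_0\|_\infty\le\frac32$. By the fixed point equation,
$$G:=W-\Sigma(A-A_0)=(A_0+N_0)-\eta_0(A_0+N_0)\in\partial\|A\|_1 .$$
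So $A$ is a LASSO solution. Any other solution $A'$ has the same fitted values, and hence $G\in\partial\|A'\|_1$. Since $\sigma_{r+1}(G)\le\frac12$, it has rank at most $r$. Then (III.1) forces $A'=A$.

Let $A=U\Lambda V^T$ be the compact singular value decomposition. Lemma 3 applies with $S=Z=UV^T$ and $b=\|EZ\|_{(r)}\le C\nu r$. It gives the bounds for $\hat A^d$, because $\nu^2r^{3/2}=mr^{3/2}/n$. ∎

## IV. Spectral norm rate under sub-Gaussian measurements

**Lemma 4.** *For large $C_0$, Assumption 1 holds with probability at least $1-e^{-3m}$.*

*Proof.* For $A,B$ of unit Frobenius norm, $\langle A,EB\rangle$ is an average of independent centered sub-exponential variables. The unit matrices of rank at most $r$ have a $\frac18$-net of size $72^{(2m+1)r}$ [5, Lemma 3.1]. The supremum of $|\langle A,EB\rangle|$ over such matrices is at most twice its maximum on the net. Bernstein's inequality and a union bound give (III.1). Bernstein's inequality also bounds $|\xi|$, and (II.1), applied conditionally on $\xi$, bounds $W$. ∎

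Assumption 1 gives $\|N_0\|_\infty\le C\delta+Cr\nu$. If $r\nu\le\sqrt\delta$, Theorems I.1 and I.2 therefore follow at once, without using independence of the entries. Otherwise
$$m\ge r>1/\delta,\qquad n\le m^4 .\tag{IV.1}$$
We assume (IV.1) in the remaining proofs of these theorems. In particular, $m$ is large.

Take $w=r^{-1/2}$. The following quantities are smooth functions of the design wherever the contraction property holds:
$$N=N_w,\quad \Delta=\Theta_w(N),\quad \rho_i=\xi_i-\langle X_i,\Delta\rangle,\quad \Gamma=\nabla\Phi(N),\quad \omega=\omega(N).$$
The fixed point equation reads
$$N=\Delta+\frac1n\sum_i\rho_iX_i .\tag{IV.2}$$

We condition on a noise vector with $|\xi|\le C_0\sigma_\xi\sqrt n$ and $\max_i|\xi_i|\le L\sigma_\xi$. This discards probability at most $m^Ce^{-cL^2}$. Let $\mathcal G$ be the set of designs satisfying (III.1) and
$$|X_{ia}|\le L,\qquad \|X_i\|_\infty\le C_0\sqrt m,\qquad |\rho_i|\le L/\nu\qquad\text{for all }i,a .$$

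**Lemma 5.** $\mathbb P(\mathcal G^c)\le m^Ce^{-cL^2}$.

*Proof.* By Lemma 4, the tails of the entries and (II.1), only the last condition needs proof. Assume the others hold. Replacing $X_i$ by zero preserves (III.1) with a larger constant. Let $\Delta^{(i)}$ be the resulting value of $\Delta$, and define it as zero when that enlarged inequality fails. It is independent of $X_i$, and $\|\Delta^{(i)}\|_2\le C\sqrt r$. By (III.2),
$$|\langle X_i,\Delta-\Delta^{(i)}\rangle|\le C\|X_i\|_{(r)}^2|\rho_i|/n\le|\rho_i|/2 .$$
So $|\rho_i|\le2|\xi_i-\langle X_i,\Delta^{(i)}\rangle|$. This is at most $2L(\sigma_\xi+\sqrt r)\le L/\nu$, except with probability $2e^{-cL^2}$. ∎

The main estimate concerns derivatives evaluated at $m^2$ different designs. It is proved in Appendix A.

**Lemma 6.** *Fix a design $X\in\mathcal G$, an index $i$ and numbers $x_a\in[-L,L]$. Let $X^{[a]}$ be the design with $X_{ia}$ replaced by $x_a$. Then*
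$$\sum_a\frac{\partial(\rho_i\Gamma_a)}{\partial X_{ia}}\big(X^{[a]}\big)\le-\langle\Gamma,\Delta\rangle+C\omega\big(\delta^2+\nu^2\rho_i^2+m^{-1/4}\big),$$
*where the right side is evaluated at $X$. Each summand, and each value $(\rho_i\Gamma_a)(X^{[a]})$, is at most $m^C$ in absolute value.*

*Proof of Theorem I.1.* Let $\mathcal G_{ia}\supset\mathcal G$ be the event that some value of the entry $X_{ia}$ puts the design in $\mathcal G$. It depends only on the other entries. On this event, regard $\rho_i\Gamma_a$ as a function of $X_{ia}\in[-L,L]$, and extend it continuously by constants outside that interval.

Apply the zero-bias identity conditionally on the other entries, with $X^*_{ia}$ independent of the design. Then replace $\mathcal G_{ia}$ by $\mathcal G$, and replace $X_{ia}^*$ by its projection $x_a$ onto $[-L,L]$. Lemmas 5 and 6 give
$$\mathbb E\,\mathbf 1_{\mathcal G}X_{ia}\rho_i\Gamma_a=\mathbb E\,\mathbf 1_{\mathcal G}\frac{\partial(\rho_i\Gamma_a)}{\partial X_{ia}}\big(X^{[a]}\big)+O(m^Ce^{-cL^2}).$$

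Sum over $a$ and average over $i$. By (IV.2), the left side becomes $\mathbb E\,\mathbf 1_{\mathcal G}\langle N-\Delta,\Gamma\rangle$. On the right we use Lemma 6, together with the bound $n^{-1}\sum_i\rho_i^2\le C(\sigma_\xi^2+r)\le C\delta^2/\nu^2$, valid on $\mathcal G$. The terms $\langle\Gamma,\Delta\rangle$ cancel, leaving
$$\mathbb E\,\mathbf 1_{\mathcal G}\big(\langle N,\Gamma\rangle-\omega/16\big)\le m^Ce^{-cL^2}.$$

By part 3 of Lemma 2 and Lemmas 4 and 5, Assumption 1 and $\|N\|_\infty<\frac14$ both hold outside an event of probability $m^Ce^{-L/8}$. Then (III.3) gives $\|N_0\|_\infty\le\frac12$, and Theorem III.1 applies. We may take $c_*=c_0/2$. ∎

## V. Spectral norm rate of the Dantzig Selector under Gaussian measurements

We construct a primal-dual pair to which Lemma 3 applies with $b\le1$. Condition on $\xi$, with $|\xi|\le C_0\sigma_\xi\sqrt n$. Put
$$p=m^2,\qquad \varepsilon=m^{-20},\qquad \sigma=\varepsilon\vee(|\xi|/\sqrt n),$$
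and identify $m\times m$ matrices with vectors in $\mathbb R^p$.

Let $\mathsf X$ be the $n\times p$ matrix with rows $X_i/\sqrt n$. Adjoin two independent $\mathcal N(0,I_n/n)$ columns to form $\bar{\mathsf X}=(\mathsf X,g_1,g_2)$. By rotation invariance, replacing $\xi$ by $|\xi|g_1/|g_1|$ does not change the law of $(\Sigma,W)$. We make this replacement.

For $y=(y_1,y_2)\in\mathbb R^{p\times2}$, define $\Delta=\Delta(y_2)$ and $Z=Z(y_1)$ by
$$S:=y_2-\varepsilon\Delta\in\partial\|A_0+\Delta\|_1,\qquad G:=-y_1-\varepsilon Z\in\partial\|Z\|_1 .$$
The maps $\Delta$ and $-Z$ are $1/\varepsilon$-Lipschitz gradients of convex functions. Set
$$U=\begin{pmatrix}\Delta&Z\\-\sigma&0\\0&\varepsilon\end{pmatrix},\quad V=(V_1,V_2)=\bar{\mathsf X}U,\quad M=U^TU,\quad T=V^TV,\quad \bar y=\bar{\mathsf X}^TV .$$

Let $\zeta$ be independent of everything else and uniform on the Euclidean ball of radius $\varepsilon$ in $\mathbb R^{p\times2}$. We take $y$ to solve
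$$\mathcal K(y):=y-\mathsf X^TV=\zeta .\tag{V.1}$$
The map $\mathcal K$ is a bijection. Indeed, (V.1) is the saddle point condition for the strongly convex-concave function
$$\|A_0+\Delta\|_1+\tfrac\varepsilon2\|\Delta\|_2^2-\|Z\|_1-\tfrac\varepsilon2\|Z\|_2^2-\langle V_1,V_2\rangle-\langle\zeta_2,\Delta\rangle-\langle\zeta_1,Z\rangle .$$

Call the solution *regular* if $\|\bar y\|_2\le m^{50}$ and the eigenvalues of $M$ and $T$ lie in $[m^{-50},m^{50}]$. For positive $\kappa_1,\kappa_2,\beta_1,\beta_2$, write
$$\alpha=\begin{pmatrix}\kappa_1&-\beta_2\\\beta_1&\kappa_2\end{pmatrix},\qquad d=\det\alpha,\qquad \Xi=\sqrt n\,(\bar y-U\alpha)T^{-1/2}.$$
Call $\alpha$ *admissible* if the following hold.

- **(a)** $\alpha^TM\alpha\preceq T\preceq(1+1/n)\,\alpha^TM\alpha$.
- **(b)** $|\sqrt{\kappa_1}-\sqrt{\kappa_2}|\le2\nu$ and $\sqrt{\kappa_1\kappa_2/d}\ge\sqrt{\kappa_1}-2\nu$.
- **(c)** In each column of $\Xi$, the last two entries are at most $2\sqrt m$ in absolute value. The first $p$ entries form a matrix $H$ with $\|H\|_\infty\le4\sqrt m$ and $|\langle H,(A_0)_{-\max(k)}\rangle|\le2\sqrt m\,\|(A_0)_{-\max(k)}\|_2$ for all $0\le k\le m$.

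**Proposition 1.** *The probability that the solution is regular but has no admissible $\alpha$ is at most $m^Ce^{-m}$.*

The proof is in Appendix B.

*Proof of Theorem I.2.* Work outside the exceptional event of Proposition 1. Suppose also that Assumption 1 holds and that
$$\|\mathsf X^Tg_j\|_\infty\le C\nu\ \ (j=1,2),\qquad \big||g_2|-1\big|+|\langle g_1,g_2\rangle|\le C\nu,\qquad \|EA_0\|_\infty\le C\nu\|A_0\|_2 .$$
By Bernstein's inequality and nets, the total probability discarded is at most $m^Ce^{-m}$. Finally, assume for now that $\big||g_1|-1\big|\le\varepsilon$. We remove this condition in Step 4.

Write $\approx$ for equality up to $O(m^{-10})$ in Frobenius norm. Then (V.1) gives
$$S+\varepsilon\Delta\approx\Sigma Z,\qquad G+\varepsilon Z\approx W-\Sigma\Delta .\tag{V.2}$$

**Step 1: preliminary bounds.** Put $A=A_0+\Delta$. The inequality $\|A\|_1\ge\sum_j|\sigma_j(\Delta)-\sigma_j(A_0)|$ gives
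$$\langle S,\Delta\rangle\ge\|A\|_1-\|A_0\|_1\ge\|\Delta\|_1-2\sqrt r\|\Delta\|_2 .$$
Pair the two relations in (V.2) with $\Delta$ and $Z$ and add them. The terms containing $\Sigma$ cancel, and we obtain $\|\Delta\|_1+\|Z\|_1\le4\sqrt r\|\Delta\|_2$. Pairing the second relation with $\Delta$ and using (III.1) then gives
$$(1-C\delta)\|\Delta\|_2^2\le8\sqrt r\|\Delta\|_2+4\varepsilon\sqrt r\|\Delta\|_2^2 .$$
Hence $\|\Delta\|_{[r]}\le C\sqrt r$ and $\|Z\|_1\le Cr$. So (V.2) simplifies to
$$S\approx Z+EZ,\qquad G\approx W-\Delta-E\Delta .\tag{V.3}$$

At most $Cr$ singular values of $\Delta$, and fewer than $r$ of $E\Delta$, exceed $\frac14$. By Weyl's inequality, $G$ has at most $Cr$ singular values equal to one. Thus $\operatorname{rank}Z\le Cr$, and
$$\|Z\|_2^2\le2\langle Z,\Sigma Z\rangle\le4\|Z\|_1\le Cr .$$
The same count for $S$, using $\|EZ\|_{(r)}\le C\delta\|Z\|_2$, gives
$$k:=\operatorname{rank}A\le17\|Z\|_2^2\le Cr .$$
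Every linear combination of $\Delta$ and $Z$ therefore has rank at most $Cr$. By (III.1) and the bounds on $g_1,g_2$, we get $M/2\preceq T\preceq2M$. In particular, $\nu|V_1|\le C\delta$ and the solution is regular. Fix an admissible $\alpha$.

We claim that
$$\|\Delta\|_\infty\le2,\qquad \|S-Z\|_\infty\le C\delta .\tag{V.4}$$
If $\|Z\|_2\le\delta$, then $k=0$ and $\Delta=-A_0$. In that case (V.4) follows from (V.3) and the bound on $EA_0$. In Steps 2 and 3 we assume $\|Z\|_2>\delta$, so that $|V_2|$ is comparable to $\|Z\|_2$.

**Step 2: the entries of $\alpha$.** By (a), the matrix $O=M^{1/2}\alpha T^{-1/2}$ has singular values within $1/n$ of one. Since $U^T\bar y=T$,
$$n^{-1/2}U^T\Xi=T^{1/2}-M^{1/2}O=(I-\alpha^{-T})T^{1/2}+M^{1/2}(O^{-T}-O).\tag{V.5}$$
By (c) and the rank bound, $\|M^{-1/2}U^T\Xi\|_\infty\le C\sqrt{mr}$. So $O'=M^{-1/2}T^{1/2}$ is within $C\delta$ of $O$. Now $\operatorname{tr}\alpha=\langle O,O'\rangle$ and $d=\det O\det O'$. Together with (b), this gives
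$$|\kappa_1-1|+|\kappa_2-1|+|d-1|\le C\delta,\qquad \theta:=1-\kappa_2/d\le C\nu .$$

Write $\Delta=(A-(A_0)_{\max(k)})-(A_0)_{-\max(k)}$. Since $A$ has rank $k$, the second part is no larger than $\Delta$ in spectral or Frobenius norm. The first part therefore has nuclear norm at most $4k\|\Delta\|_\infty$. Applying (c) to the first row of (V.5), we get
$$|\theta V_1+(\beta_1/d)V_2|\le C\nu\big(k\|\Delta\|_\infty+|V_1|\big).$$
Also $\langle V_1,V_2\rangle\le-\|Z\|_1+Cm^{-9}<0$. Take the inner product with $V_2$, and use $\theta\le C\nu$ and $\nu k\le C\delta\|Z\|_2$. This gives
$$\beta_1\|Z\|_2\le C\delta\big(1+\|Z\|_2\|\Delta\|_\infty\big).\tag{V.6}$$

**Step 3: proof of (V.4).** By (c),
$$-G=\kappa_1\Delta+\beta_1Z+H_1,\qquad S=\kappa_2Z-\beta_2\Delta+H_2,\tag{V.7}$$
where $\|H_1\|_\infty\le C\delta$ and $\|H_2\|_\infty\le C\nu\|Z\|_2\le C\delta$. Eliminating $\Delta$ gives
$$dZ+\beta_2G=\kappa_1S-\beta_2H_1-\kappa_1H_2 .$$
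Evaluation at the top singular pair of $Z$ shows that $d\|Z\|_\infty+\beta_2\le\kappa_1+C\delta(1+\beta_2)$. So $\|Z\|_\infty\le2$. Now (V.6) gives $\beta_1\|Z\|_\infty\le C\delta(1+\|\Delta\|_\infty)$, and the first equation in (V.7) gives $\|\Delta\|_\infty\le2$.

Comparing the expressions for $S$ in (V.3) and (V.7), we find $\beta_2\|\Delta\|_{(r)}\le C\delta\|Z\|_2$. Pairing the expression for $G$ in (V.3) with $Z$ gives $\|Z\|_1\le C\|\Delta\|_{(r)}\|Z\|_2$. Consequently,
$$\beta_2\|Z\|_1\le C\delta\|Z\|_2^2\le C\delta\|Z\|_1 .$$
Thus $\beta_2\le C\delta$, and the second equation in (V.7) completes the proof of (V.4).

**Step 4: conclusion.** By (V.3) and (V.4), Lemma 3 applies with $b\le1$. Every $\hat A^d$ then satisfies $\|\hat A^d-A_0\|_\infty\le C$.

The event $\mathcal F$ that this bound fails depends only on $(\Sigma,W)$, so it is independent of $|g_1|$. We have shown that
$$\mathbb P(\mathcal F)\,\mathbb P\big(\big||g_1|-1\big|\le\varepsilon\big)\le m^Ce^{-m}.$$
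The second factor is at least $c\varepsilon$. Hence $\mathbb P(\mathcal F)\le m^Ce^{-m}$, which we add to the failure probability found in Section IV. ∎

## VI. Minimax Lower Bound

Suppose the noise is $\mathcal N(0,\sigma_\xi^2)$ and $2r\le m$. Xia [16, Theorem I.3] proved that, for some $c,c'>0$,
$$\inf_{\hat A}\sup_{\operatorname{rank}A_0\le r}\mathbb P\Big(\|\hat A-A_0\|_q\ge c\sigma_\xi r^{1/q}\sqrt{m/n}\Big)\ge c' .$$
The same holds for $\|\cdot\|_{F_k}$ with $k\wedge r$ in place of $r^{1/q}$; see also Ma and Wu [12]. Theorem I.3 matches these bounds up to constants.

The order $mr$ of the sample size is also optimal, by a standard argument. Let $A_0=t\mathsf G$, where $\mathsf G$ is standard Gaussian on the space of matrices supported in the first $r$ rows. If $n<mr$, some unit $H$ in this space is orthogonal to every $X_i$. Given the data, $\langle A_0,H\rangle$ is $\mathcal N(0,t^2)$. Every estimator therefore satisfies $\mathbb P(\|\hat A-A_0\|_2\le R)\le R/t$, which tends to zero as $t\to\infty$.

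## Appendix A. Proof of Lemma 6

Write $u\lessapprox v$ if $|u|\le CL^kv$ for an absolute exponent $k$. Only finitely many exponents occur, and we choose $c_0$ so that $L^k\le m^{1/4}$ for all of them.

In an expression indexed by $a$, a tilde denotes evaluation at $X^{[a]}$. Quantities without a tilde are evaluated at $X$. We put $|u_a|_{\ell_2}=(\sum_au_a^2)^{1/2}$ and $\rho=\rho_i$. Note that
$$\|X_i\|_{(r)}\le C\sqrt{mr}\le\sqrt n,\qquad \|\Delta\|_2\le C\sqrt r,\qquad \sqrt{r/n}\le m^{-1/2}.$$

**Derivatives.** Let
$$D=D\Theta_w(N),\qquad R=(I+ED)^{-1},\qquad J=DR,\qquad B=D^2\Phi(N).$$
Then $R=I-EJ$ and $\|RH\|_{(r)}+\|JH\|_{[r]}\le C\|H\|_{(r)}$. Differentiating the fixed point equation gives
$$\frac{\partial N}{\partial X_{ia}}=\frac1nR(\rho e_a-\Delta_aX_i),\qquad \frac{\partial\Delta}{\partial X_{ia}}=\frac1nJ(\rho e_a-\Delta_aX_i).\tag{A.1}$$
Put $\tau=n^{-1}\langle X_i,JX_i\rangle$, so that $|\tau|\le C\delta^2$. Then
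$$\frac{\partial(\rho\Gamma_a)}{\partial X_{ia}}=-(1-\tau)\Gamma_a\Delta_a-\frac\rho n\Gamma_a\langle X_i,Je_a\rangle-\frac\rho n\Delta_aB[e_a,RX_i]+\frac{\rho^2}nB[e_a,Re_a].\tag{A.2}$$

**Changing one entry.** Let $t=x_a-X_{ia}$, so $|t|\le2L$. We have $\|(\tilde E-E)H\|_{(r)}\lessapprox n^{-1/2}\|H\|_{[r]}$. So the contraction property and the preceding formulas remain valid at $X^{[a]}$. Define
$$s_a=(mn)^{-1/2}+n^{-1/2}|\Delta_a|,\qquad\text{so that}\qquad s_a\le3n^{-1/2},\quad |s_a|_{\ell_2}\le C\nu .$$
The matrix on the right of (III.2) equals $(t/n)(\rho e_a-\Delta_a\tilde X_i)$. Therefore
$$\|\tilde N-N\|_{(r)}+\|\tilde\Delta-\Delta\|_{[r]}\lessapprox s_a,\qquad \tilde\rho-\rho\lessapprox\sqrt n\,s_a\le3 .\tag{A.3}$$
In particular $\tilde\rho\lessapprox1/\nu$. With (A.2), this proves the last sentence of the lemma.

Let $j_a=\|Je_a\|_{[r]}$. The description of the range of $D$ in Lemma 1 gives $|j_a|_{\ell_2}\le C\sqrt{mr}$. So $p_a=\sqrt r\,s_a+n^{-1/2}j_a$ satisfies $|p_a|_{\ell_2}\le C$. We have the identities
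$$\tilde R-R=-\tilde R\big[\tilde E(\tilde D-D)R+(\tilde E-E)J\big],\qquad \tilde J-J=(\tilde D-D)R+\tilde D(\tilde R-R).$$
Together with Lemma 1 for $w=r^{-1/2}$, they give
$$\begin{aligned}\|(\tilde R-R)e_a\|_{(r)}+\|(\tilde J-J)e_a\|_{[r]}&\lessapprox p_a,\\ \|\tilde R\tilde X_i-RX_i\|_{(r)}+\|\tilde J\tilde X_i-JX_i\|_{[r]}&\lessapprox1+\sqrt r|\Delta_a| .\end{aligned}\tag{A.4}$$
These bounds are uniform in $x_a$. Integrating (A.1) in the changed entry gives
$$\tilde\Delta_a-\Delta_a\lessapprox\frac{j_a+p_a}{\sqrt{mn}}+\frac{|\Delta_a|+s_a}{\sqrt n},\qquad\text{hence}\qquad |\tilde\Delta_a-\Delta_a|_{\ell_2}\lessapprox\sqrt{r/n}.\tag{A.5}$$

**The Hessian.** For $|u|\le1$, let $B_u$ be the Hessian of $\Phi$ at $N+u(\tilde N-N)$. By Lemma 2 and (A.3), $\omega$ changes by at most a factor of two on this segment. Bound the second difference $B_u+B_{-u}-2B$ by the fourth derivative, and use $B_{-u}\succeq0$. This gives
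$$B_u[e_a,e_a]\le2B[e_a,e_a]+CL^k\omega s_a^2 .\tag{A.6}$$
Put $b_a=(B[e_a,e_a]/\omega)^{1/2}+s_a$. The Cauchy–Schwarz inequality for $B_u$ yields
$$B_u[e_a,H]\lessapprox\omega b_a\|H\|_\infty,\qquad\text{hence}\qquad \tilde\Gamma_a-\Gamma_a\lessapprox\omega b_as_a .\tag{A.7}$$
We claim that
$$|b_a|_{\ell_2}\le C\sqrt m,\qquad |b_a\Delta_a|_{\ell_2}\lessapprox1,\qquad |b_as_a|_{\ell_2}\lessapprox n^{-1/2}.\tag{A.8}$$
The first bound is part 2 of Lemma 2 with $T=I$.

For the second, multiply the entries of $\Delta$ by independent random signs to obtain $\Delta'$. Every row and column of $\Delta$ has Euclidean norm at most $2$. The matrix Rademacher series inequality [14] therefore gives $\mathbb P(\|\Delta'\|_\infty>u)\le2me^{-u^2/8}$. So
$$\sum_a\Delta_a^2B[e_a,e_a]=\mathbb E\,B[\Delta',\Delta']\le CL\omega\log m\lessapprox\omega .$$
The third bound follows from the first two.

We now sum the four terms of (A.2), each evaluated at $X^{[a]}$.

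**First term.** By (A.5), (A.7) and (A.8),
$$\sum_a|\tilde\Gamma_a\tilde\Delta_a-\Gamma_a\Delta_a|\lessapprox\omega\sqrt{r/n}.$$
By (A.4), $\tilde\tau-\tau\lessapprox n^{-1/2}(1+\sqrt r|\Delta_a|)$. For unit vectors $u,v$,
$$\sum_{j,l}|u_jv_l|\Delta_{jl}^2\le\tfrac12\sum_{j,l}(u_j^2+v_l^2)\Delta_{jl}^2\le4 .$$
A singular value decomposition of $\Gamma$ then gives $\sum_a|\Gamma_a|\Delta_a^2\le4\omega$. Hence $\sum_a|\Gamma_a\Delta_a||\tilde\tau-\tau|\lessapprox\omega\sqrt{r/n}$. The first term therefore sums to $-(1-\tau)\langle\Gamma,\Delta\rangle$, with error $\lessapprox\omega m^{-1/2}$. Also $|\tau\langle\Gamma,\Delta\rangle|\le C\delta^2\omega$.

**Second term.** We have $|\langle X_i,Je_a\rangle|_{\ell_2}=\|J^*X_i\|_2\le C\sqrt n$, and
$$\langle\tilde X_i,\tilde Je_a\rangle-\langle X_i,Je_a\rangle\lessapprox j_a+\sqrt n\,p_a .$$
By Cauchy–Schwarz, the sum of the second term is $\lessapprox\omega\sqrt n/(n\nu)=\omega m^{-1/2}$.

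**Third term.** Let $z_a=B[e_a,RX_i]$. By Lemma 2, both $|z_a|_{\ell_2}$ and $\sum_a\Delta_az_a=B[\Delta,RX_i]$ are $\lessapprox\omega\sqrt n$. By (A.3), (A.4) and (A.7),
$$\tilde z_a-z_a\lessapprox\omega\big(\sqrt n\,s_a+b_a(1+\sqrt r|\Delta_a|)\big).$$
So $|\tilde z_a-z_a|_{\ell_2}\lessapprox\omega\sqrt m$. By (A.3) and (A.5), $|\tilde\rho\tilde\Delta_a-\rho\Delta_a|_{\ell_2}\lessapprox\sqrt r$. Therefore
$$\frac1n\sum_a\tilde\rho\tilde\Delta_a\tilde z_a\lessapprox\frac\omega n\Big(\frac{\sqrt n}\nu+\frac{\sqrt{rm}}\nu+\sqrt{rn}\Big)\le3\omega m^{-1/2}.$$

**Fourth term.** Write $\tilde Re_a=e_a-EJe_a+(\tilde R-R)e_a$. Then
$$\tilde B[e_a,\tilde Re_a]\lessapprox\omega b_a(b_a+j_a+p_a).$$
Since $\tilde\rho^2-\rho^2\lessapprox\sqrt n\,s_a/\nu$, replacing $\tilde\rho^2$ by $\rho^2$ changes the sum by
$$\lessapprox\omega m^{-1/2}\,|b_as_a|_{\ell_2}\sqrt{mr}\lessapprox\omega m^{-1/2}.$$
The same decomposition and (A.6) give
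$$\sum_a\tilde B[e_a,\tilde Re_a]\le2\sum_aB[e_a,e_a]-\sum_aB[e_a,EJe_a]+CL^k\omega\sum_a(s_a^2+s_aj_a+b_ap_a).$$
The first two sums are at most $Cm\omega$ in absolute value, by part 2 of Lemma 2. The last sum is at most $C\sqrt m$. So the fourth term contributes at most $C\omega(\nu^2\rho^2+m^{-1/4})$. Adding the four contributions proves the lemma. ∎

## Appendix B. Proof of Proposition 1

**Step 1: the area formula.** Let $\mathcal B$ be the event in the proposition. It is determined by $(y,\zeta,T)$, because the first $p$ rows of $\bar y$ equal $y-\zeta$ and the last two are fixed by $U^T\bar y=T$.

For fixed $y$, let $f_y$ be the joint density of $(T,\mathsf X^TV)$. The area formula for the Lipschitz bijection $\mathcal K$ and Tonelli's theorem give
$$\mathbb P(\mathcal B)=\mathbb E_\zeta\iint\mathbf 1_{\mathcal B}\,f_y(T,y-\zeta)\,\mathbb E\big[\,|\det D\mathcal K(y)|\ \big|\ T,\ \mathsf X^TV=y-\zeta\big]\,dy\,dT .\tag{B.1}$$
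All estimates below concern regular values of $(y,\zeta,T)$.

**Step 2: choice of $\alpha$.** Fix a set of at most $m^C$ matrices such that each regular $M$ can be assigned a member $M_0$ with $M\preceq M_0\preceq(1+1/n)M$. For integers $0\le l\le k\le n$, put $s=n-k$ and $t=k-l$. We choose $\alpha=\alpha(M_0,T,k,l)$, with four positive parameters, so that
$$\alpha^TM_0\alpha=T,\qquad \frac{\kappa_1\kappa_2}d=\frac{s+1/2}{s+t+1}.\tag{B.2}$$

To see that this is possible, represent $M_0$ as the Gram matrix of two planar vectors with arguments $0$ and $\phi_0\in(0,\pi)$. Represent $T$ by two vectors with arguments $u$ and $u+\phi_1$, where $\phi_1\in(0,\pi)$. Let $\alpha$ express the second pair in the first. Then $d>0$ does not depend on $u$, and $\kappa_1,\beta_1,\kappa_2,\beta_2$ are positive multiples of
$$\sin(\phi_0-u),\qquad \sin u,\qquad \sin(u+\phi_1),\qquad \sin(u+\phi_1-\phi_0).$$
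All four are positive for $\max(0,\phi_0-\phi_1)<u<\min(\phi_0,\pi-\phi_1)$. Across this nonempty interval, $\kappa_1\kappa_2/d$ passes from $1$ to $0$. So (B.2) has a solution, and it satisfies (a).

**Step 3: the density.** For fixed $y$, the matrix $T$ is Wishart with $n$ degrees of freedom and scale $M/n$. Its density is
$$\frac{n^n}{4\pi(n-2)!}(\det T)^{-3/2}\det(M^{-1}T)^{n/2}e^{-\frac n2\operatorname{tr}M^{-1}T}.$$
The product of the first two factors is at most $m^Ce^n$.

Let $P$ project onto the orthogonal complement of the columns of $U$. Given $V$, the matrix $P\bar y$ is Gaussian on its $2p$-dimensional space, with density
$$c_T\,e^{-\frac n2\|P\bar yT^{-1/2}\|_2^2},\qquad c_T=(n/2\pi)^p(\det T)^{-p/2}.$$
Passing to the first $p$ rows multiplies the density by $\det M/(\sigma\varepsilon)^2\le m^C$. Since $\bar y=P\bar y+UM^{-1}T$,
$$\tfrac1n\|\Xi\|_2^2=\|P\bar yT^{-1/2}\|_2^2+\operatorname{tr}M^{-1}T-2\operatorname{tr}\alpha+\operatorname{tr}(\alpha^TM\alpha T^{-1}).$$
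For every $\alpha$ satisfying (a), we conclude that
$$f_y(T,y-\zeta)\le m^Cc_T\,e^{-\|\Xi\|_2^2/2}\;e^{2n}d^{\,n}e^{-n(\kappa_1+\kappa_2)} .\tag{B.3}$$

**Step 4: the determinant.** For almost every $y$ we have $D\Delta=a^2$ and $DZ=-b^2$, where $a,b$ are symmetric and $0\preceq a,b\preceq\varepsilon^{-1/2}I$. Write $a_I,b_J$ for column submatrices. Then
$$\det D\mathcal K=\mathcal J(\Sigma):=\det\begin{pmatrix}I&-a\Sigma b\\b\Sigma a&I\end{pmatrix}=\sum_{|I|=|J|}\det(a_I^T\Sigma b_J)^2 .$$

Conditionally on $(V,\bar y)$, the matrix $\bar{\mathsf X}$ has the law of
$$VT^{-1}\bar y^T+(I-VT^{-1}V^T)\bar{\mathsf X}'P,$$
where $\bar{\mathsf X}'$ is an independent copy. So $\Sigma$ differs from its unconditioned copy $\Sigma'$ by a matrix of rank at most $8$ and norm at most $m^C+2\|\bar{\mathsf X}'\|_2^2$. The identity plus a skew-symmetric matrix has an inverse of norm at most one. Hence
$$\mathcal J(\Sigma)\le m^C(1+\|\bar{\mathsf X}'\|_2^2)^{16}\,\mathcal J(\Sigma').$$
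Each squared minor is homogeneous in $\bar{\mathsf X}'$ of degree at most $4p$. Integration in polar coordinates therefore bounds the conditional expectation in (B.1) by $m^C\,\mathbb E\mathcal J(\Sigma')$.

For $|I|=|J|=k$, let $v_{IJ}=\det(a_I^Ta_I)\det(b_J^Tb_J)$. When $v_{IJ}>0$, let $\theta_1,\dots,\theta_k$ be the principal angles between the ranges of $a_I$ and $b_J$. Define
$$c_{kl}(y)=\sum_{|I|=|J|=k}v_{IJ}\sum_{\substack{\Lambda\subset\{1,\dots,k\}\\|\Lambda|=l}}\ \prod_{j\in\Lambda}\cos^2\theta_j\prod_{j\notin\Lambda}\sin^2\theta_j .$$
The two ranges have orthonormal bases $u_j$ and $\cos\theta_j\,u_j+\sin\theta_j\,u_j'$, where the vectors $u_j,u'_j$ that occur are orthonormal. Expand each minor multilinearly in the second basis. Cross terms in its square have mean zero, since each is odd in some $\mathsf X'u_j'$. Thus
$$\mathbb E\mathcal J(\Sigma')=\sum_{l\le k\le n}w_{kl}c_{kl},\qquad w_{kl}=n^{-2k}\,\frac{n!}{(n-k)!}\,\frac{(n+2)!}{(n+2-l)!}\,(k-l)! .$$

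Here $w_{kl}$ is the second moment of a $k\times k$ Wishart minor whose row and column sets share $l$ indices [8]. To verify it, take a Schur complement in the shared indices. For unit variance, the Gram determinant of the shared columns has second moment $\prod_{j<l}(n-j)(n-j+2)$. The remaining determinant has conditional second moment $(k-l)!\,(n-l)!/(n-k)!$.

**Step 5: a comparison map.** Let $\mathcal K_\alpha(y)=y-(\Delta,Z)\alpha$. This map is injective. Indeed, if $y$ and $y'$ have the same image, monotonicity gives
$$\begin{aligned}0&\le\kappa_1\langle y_2-y_2',\Delta-\Delta'\rangle-\kappa_2\langle y_1-y_1',Z-Z'\rangle\\&=-\kappa_1\beta_2\|\Delta-\Delta'\|_2^2-\kappa_2\beta_1\|Z-Z'\|_2^2 .\end{aligned}$$
This forces $y=y'$. The Jacobian of the map is
$$\det D\mathcal K_\alpha=\det\left[I+\begin{pmatrix}\beta_1b^2&-\sqrt{\kappa_1\kappa_2}\,ba\\\sqrt{\kappa_1\kappa_2}\,ab&\beta_2a^2\end{pmatrix}\right].$$
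The added matrix has positive semidefinite symmetric part, so its principal minors are nonnegative. For $|I|=|J|$, the minor indexed by $(J,I)$ equals $v_{IJ}\prod_j(d\cos^2\theta_j+\beta_1\beta_2\sin^2\theta_j)$. Therefore
$$\det D\mathcal K_\alpha\ge d^{\,l}(\beta_1\beta_2)^{t}\,c_{kl} .\tag{B.4}$$

Let $\pi_s(x)=e^{-x}x^s/s!$. Using $n!\,e^n\le e\,n^{n+1/2}$ and $n=l+s+t$, we obtain
$$w_{kl}\,e^{2n}d^{\,n}e^{-n(\kappa_1+\kappa_2)}\le m^C\,\frac{\pi_s(n\kappa_1)\,\pi_s(n\kappa_2)\,d^{\,l}(\beta_1\beta_2)^t}{\binom{s+t}s(\kappa_1\kappa_2/d)^s(\beta_1\beta_2/d)^t}.$$
By (B.2), the denominator is a binomial probability at its mode. So it is at least $1/(n+1)$.

**Step 6: conclusion.** Combining this with (B.1), (B.3) and (B.4), we get
$$\mathbb P(\mathcal B)\le m^C\,\mathbb E_\zeta\sum_{M_0,k,l}\int dT\ \pi_s(n\kappa_1)\pi_s(n\kappa_2)\int\mathbf 1_{\mathcal B}\,c_T\,e^{-\|\Xi\|_2^2/2}\det D\mathcal K_\alpha\,dy .$$
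The inner integral runs over those $y$ whose $M$ is assigned to $M_0$, and $\alpha$ is constant in it. Change variables to $\sqrt n\,(\mathcal K_\alpha(y)-\zeta)T^{-1/2}$, which is the matrix of the first $p$ rows of $\Xi$. By injectivity, the inner integral is at most one.

On $\mathcal B$, either (b) or (c) fails for this $\alpha$.

- If (c) fails in the first $p$ rows, the new variable lies in a set of standard Gaussian measure at most $Cme^{-2m}$.
- If (c) fails in the last two rows, the integrand contains an additional factor $e^{-2m}$.
- Suppose (b) fails. By (B.2), $\kappa_1\kappa_2/d\ge(s-1)/n$, so (b) would hold if both $\sqrt{\kappa_j}$ were within $\nu$ of $\sqrt{s/n}$. Since $\pi_s(x)\le e^{-(\sqrt x-\sqrt s)^2}$, one of the two Poisson factors is at most $e^{-m}$.

The number of triples $(M_0,k,l)$ and the volume of the range of $T$ are both at most $m^C$. Hence $\mathbb P(\mathcal B)\le m^Ce^{-m}$. ∎
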